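\documentclass[a4paper,fleqn]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\prob}[2]{\mathcal{P}_{#1}(#2)}
\newcommand{\game}{\mathcal{G}}
\newcommand{\pgame}{\mathcal{H}}
\newcommand{\Zero}{\mathrm{Zero}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\Exp}{\mathbb{E}}

\begin{document}

\title{Robust Probabilistic Assume-Guarantee Synthesis\\ in Stochastic Games Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that synthesis in finite turn-based stochastic games, against environments that may randomize, is undecidable for the single robust PCTL formula $\prob{\ge .9}{\boxdot a}\rightarrow\prob{\ge .95}{\boxdot g}$, whether or not the system may use randomization or infinite memory. Under the classical semantics, synthesis for the same formula is in NP.
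\end{abstract}

\section{Introduction}

An assume-guarantee specification $\Box a\rightarrow\Box g$ releases the system from all obligations as soon as the assumption $a$ fails once. The robust semantics of Tabuada and Neider~\cite{TN} repairs this. It distinguishes whether a proposition holds always, almost always, infinitely often, at least once, or never, and it requires the guarantee to hold to at least the degree to which the assumption does.

A recurring finding is that this refinement has no cost in complexity. This holds for model-checking and synthesis in linear time~\cite{TN}, and there are similar results for branching and alternating time~\cite{rCTL,rATL}. Zimmermann~\cite{Zim} introduced the robust probabilistic logics rPCTL and rPCTL$^*$ and proved that model-checking them on finite Markov chains is no harder than model-checking PCTL and PCTL$^*$. His first example is the formula
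\[
\varphi=\prob{\ge\lambda}{\boxdot a}\rightarrow\prob{\ge\mu}{\boxdot g}
\]
with $\lambda=.9$ and $\mu=.95$, where $\boxdot$ is the robust always operator.

It is natural to ask whether these results extend from model-checking to synthesis. For full PCTL, synthesis is undecidable already under the classical semantics~\cite{BBFK}. So the question is whether specifications with a decidable synthesis problem keep it when they are read robustly.

We show that this fails already for $\varphi$. We consider finite turn-based stochastic games, in which the system has to satisfy $\varphi$ against every, possibly randomized, strategy of the environment. For all fixed rational $0<\lambda,\mu<1$, the following holds.
\begin{itemize}
\item Under the classical semantics, synthesis is in NP, and deterministic strategies with four memory states suffice (Theorem~\ref{thm:classical}). This is an adaptation of known arguments.
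\item Under the robust semantics, synthesis is undecidable. This holds for every class of system strategies that contains the deterministic finite-memory ones (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\end{itemize}
The second statement is our main result. The earlier undecidability proofs for such synthesis problems that we know of nest probabilistic operators~\cite{BBFK} or forbid randomization~\cite{CFKSW}. Here, the formula has just two probabilistic operators, neither of them nested, and the system may randomize.

\section{Preliminaries}

A \emph{game} is a finite directed graph with an initial state, in which every state has a successor and is labeled by a subset of $\{a,g\}$. Every state belongs to the system, belongs to the environment, or is random. Random states carry a rational probability distribution on their successors. A \emph{strategy} of a player maps every history ending in a state of that player to a distribution on the successors of that state. Deterministic, finite-memory, and positional (i.e., deterministic and memoryless) strategies are defined as usual. We write $\sigma$ for system strategies and $\tau$ for environment strategies. The latter are never restricted.

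A pair $(\sigma,\tau)$ induces a Markov chain on histories, with probability measure $\Pr$ and expectation $\Exp$. We evaluate $\varphi$ at its root as in~\cite{Zim}. Throughout, $0<\lambda,\mu<1$ are fixed rationals. Let $A_1,A_2,A_3,A_4$ be the events
\[
\Box a,\qquad \Diamond\Box a,\qquad \Box\Diamond a,\qquad \Diamond a,
\]
and define $G_1,\dots,G_4$ likewise for $g$. The truth values are $1111\succ0111\succ0011\succ0001\succ0000$. The $k$-th bit of the value of $\prob{\ge\lambda}{\boxdot a}$ is $1$ iff $\Pr(A_k)\ge\lambda$, and similarly for the guarantee. An implication from a value $u$ to a value $v$ has value $1111$ if $u\preceq v$, and value $v$ otherwise. Thus, its value is at least $t$ iff $\min(u,t)\preceq v$. So $\varphi$ has value at least $t$ iff
\begin{equation}\label{eq:bit}
\Pr(A_k)\ge\lambda\ \Longrightarrow\ \Pr(G_k)\ge\mu
\end{equation}
holds for every $k$ such that the $k$-th bit of $t$ is $1$.

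We say that $\sigma$ \emph{achieves} $t$ if this is the case for all $\tau$. \emph{Robust synthesis with target $t$} asks whether a given game has a strategy achieving $t$, the default target being $1111$. \emph{Classical synthesis} asks for a strategy that ensures (\ref{eq:bit}) for $k=1$ and all $\tau$.

We use three known results.
\begin{description}
\item[(F1)] In a game with rewards on states, both players have positional optimal strategies for the expected mean payoff~\cite{LL}.
\item[(F2)] For a fixed Boolean combination of rational bounds on probabilities of $\omega$-regular events, one can decide in polynomial time whether a given Markov decision process has a strategy satisfying it~\cite{EKVY}.
\item[(F3)] Consider deterministic two-counter machines with an accepting and a rejecting halting location, started with empty counters. No decidable set contains all machines that accept and none that reject. This follows from the same fact for Turing machines by Minsky's simulation~\cite{Min}.
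\end{description}

Both of our theorems rely on the following observation.

\begin{lemma}\label{lem:sep}
Fix $\sigma$ and bounded measurable functions $f,h$ on plays. Assume that $\Exp f\ge0$ implies $\Exp h\ge0$ for every $\tau$. Then there are $\alpha,\beta\ge0$, not both zero, such that $\beta\,\Exp h\ge\alpha\,\Exp f$ for every $\tau$.
\end{lemma}

\begin{proof}
An initial random choice between two environment strategies can be simulated by a single strategy (Kuhn's theorem). So the set $C$ of all pairs $(\Exp f,\Exp h)$ is convex. It is disjoint from the convex set $Q=\{(x,y)\mid x\ge0,\ y<0\}$. Hence, for some nonzero linear form $\beta y-\alpha x$, the infimum over $C$ is at least the supremum over $Q$. This supremum is finite, so $\alpha,\beta\ge0$ and the supremum is $0$.
\end{proof}

\section{Classical Synthesis}

In this section, we show that a single implication of the form (\ref{eq:bit}) with $k\in\{1,4\}$ is easy to handle.

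\begin{theorem}\label{thm:classical}
Classical synthesis and robust synthesis with target $0001$ are in NP. For both problems, deterministic strategies with four memory states suffice.
\end{theorem}

\begin{proof}
Let $(A,G)$ be $(A_1,G_1)$ for the first problem and $(A_4,G_4)$ for the second. Extend the game by two bits recording whether $\neg a$ and $\neg g$ (respectively, $a$ and $g$) have been seen. For $\alpha\ge0$, the function $1_G-\alpha1_A$ is then the limit of a state reward that is eventually constant on every play. By (F1), there is a pair $(\sigma_\alpha,\tau_\alpha)$ of positional optimal strategies for it, with the system maximizing.

Assume that $\sigma$ is winning, and apply Lemma~\ref{lem:sep} to $1_A-\lambda$ and $1_G-\mu$. If $\beta>0$, we may assume $\beta=1$. Then $\sigma$, and hence $\sigma_\alpha$, ensures $\Pr(G)-\mu\ge\alpha(\Pr(A)-\lambda)$. So $\sigma_\alpha$ is winning.

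If $\beta=0$, then $\sigma$ ensures $\Pr(A)\le\lambda$. Some positional pair $(\sigma^*,\tau^*)$ is optimal for infinitely many integers $\alpha$. Take any $\tau$. Let $(x,y)$ and $(x',y')$ be the values of $(\Pr(A),\Pr(G))$ under $(\sigma^*,\tau)$ and $(\sigma,\tau^*)$, respectively. Then $y-\alpha x\ge y'-\alpha x'$ for arbitrarily large $\alpha$, so $x\le x'\le\lambda$. If $x\ge\lambda$, we get $x=x'=\lambda$ and therefore $y\ge y'\ge\mu$. So $\sigma^*$ is winning.

Thus, it suffices to guess a positional strategy in the extended game and to check with (F2) that the environment cannot obtain both $\Pr(A)\ge\lambda$ and $\Pr(G)<\mu$ against it.
\end{proof}

\section{Robust Synthesis}

In this section, we prove the main result.

\begin{theorem}\label{thm:main}
From a two-counter machine, one can compute a game $\game$ with the following properties.
\begin{enumerate}
\item If the machine accepts, then a deterministic finite-memory strategy achieves $1111$ in $\game$.
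\item If the machine rejects, then no strategy achieves $0111$ in $\game$.
\end{enumerate}
\end{theorem}

The proof has three steps. First, we turn the machine into a program that applies expanding affine maps to a single number $x$. Second, we turn the program into a game with payoffs in $\mathbb{R}^3$. There, $x$ is represented by the obligation to produce the expected payoff $(x,x^2,0)$. These points lie on a parabola, so the system gains nothing by randomizing. Third, we express the required conditions on the expected payoff by the last three bits of $\varphi$.

\subsection{Interval Programs}

Let $I=[-\frac12,\frac12]$. An \emph{interval program} has finitely many \emph{nodes}, including an initial node $n_0$. Every node has a finite nonempty set of \emph{options}, and every option is a finite nonempty set of \emph{calls}. A call $(m,j,n')$ consists of a rational $m$ with $4\le m\le61$, an integer $j$ with $|j|\le31$, and a node $n'$. Some calls are declared \emph{strict}. Note that for all such $m$ and all $x\in I$, some such $j$ satisfies $mx-j\in I$.

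A \emph{solution} is a set $R$ of pairs $(n,x)$ with $x\in I$ that contains $(n_0,\frac1{30})$ and has the following property. For every $(n,x)\in R$, the node $n$ has an option in which every call $(m,j,n')$ satisfies $(n',mx-j)\in R$ and, if it is strict, also $mx-j\neq0$.

\begin{lemma}\label{lem:program}
From a two-counter machine, one can compute an interval program that has a finite solution with rational values if the machine accepts, and no solution if it rejects.
\end{lemma}

\begin{proof}
We name the counters by the primes $p\in\{2,3\}$. A rational $x\in I$ \emph{encodes} the counter values $(k_2,k_3)\in\mathbb{N}^2$ if its denominator in lowest terms is
\[
2^{c-k_2}\,3^{c-k_3}\,5^{c}\qquad\text{for some } c>\max(k_2,k_3).
\]
So $\frac1{30}$ encodes $(0,0)$. The numerator of such an $x$ is coprime to $30$. Hence, if $d$ divides $30$, the denominator of $\frac{61}{d}x-j$ is $d$ times that of $x$. Thus, $d=1$ keeps the counter values, $d=30/p$ increments counter $p$, and $d=p$ decrements counter $p$ if it is positive.

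To test the counters, consider any sequence in $I$ with $x_0=x$ and $x_{i+1}=30x_i-j_i$ for integers $j_i$. Each step lowers every positive exponent in the denominator by one. So $x_i=0$ iff $i\ge c$, and $j_i=0$ for $i\ge c$. Therefore, $i=c-1$ is the only index with $x_{i+1}=0$ and $j_i\ne0$. The denominator of $x_{c-1}$ divides $30$, and it is divisible by $p$ iff $k_p=0$. As $j_{c-1}=30x_{c-1}$, we obtain that $p$ divides $j_{c-1}$ iff $k_p>0$.

We introduce nodes $\Zero_p$ and $\Pos_p$. Each of these nodes $n$ has the options $\{(30,j,n)\}$ for all $j$. A call of $\Zero_p$ is strict iff $j\ne0$ and $p\mid j$. A call of $\Pos_p$ is strict iff $p\nmid j$. Starting from $x$, the calls of $\Zero_p$ can be followed forever, staying in $I$ and respecting strictness, iff $k_p=0$. The same holds for $\Pos_p$ and $k_p>0$. In both cases, only finitely many values occur.

The remaining nodes are the locations of the machine, with $n_0$ the initial one. Below, $j$ ranges over all admissible integers.
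\begin{itemize}
\item A location that increments counter $p$ and moves to $q$ has the options $\{(\frac{61p}{30},j,q)\}$.
\item Consider a location that moves to $q$ if counter $p$ is zero, and otherwise decrements it and moves to $q'$. It has the options $\{\gamma,(61,j,q)\}$ for all calls $\gamma$ of $\Zero_p$, and the options $\{\gamma,(\frac{61}{p},j,q')\}$ for all calls $\gamma$ of $\Pos_p$.
\item The accepting location $q$ has the options $\{(30,j,q)\}$.
\item The rejecting location $q$ has the single option $\{(4,31,q)\}$.
\end{itemize}
There are no strict calls besides those specified for $\Zero_p$ and $\Pos_p$.

By induction, a solution contains, for every configuration $(q,k_2,k_3)$ of the run, a pair $(q,x)$ where $x$ encodes $(k_2,k_3)$. The rejecting location occurs in no solution, as $4x-31\notin I$ for $x\in I$. If the machine accepts, we follow its run, picking one such pair per configuration. We then add the finitely many pairs needed for the tests and for the accepting location. This yields a finite solution with rational values.
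\end{proof}

\subsection{From Programs to Payoffs}

Fix an interval program. Let $\eta=\frac1{400}$ and $e(x)=(x,x^2,0)$. We build an unlabeled game $\pgame$ with absorbing \emph{terminal} states, each carrying a payoff $(x,y,z)\in\mathbb{Q}^3$. Some terminals are called \emph{exits}.

For a segment $B$ with rational endpoints $b_0,b_1$, let $[B]$ be a system state at which the system picks $i\in\{0,1\}$. A fair coin then decides between terminating with payoff $b_i$ and returning to $[B]$. A parallelogram $B$ with rational vertices can be written as $\frac12B_1+\frac12B_2$ for two such segments. In this case, $[B]$ is a random state that moves to $[B_1]$ and $[B_2]$ with probability $\frac12$ each. The expected payoff from $[B]$ always lies in $B$.

For a call $(m,j,n')$, define the affine function
\[
T(x,y,z)=(m-1)(2y+z)-4jx-j^2.
\]
The call is represented by random states $r,r'$ and environment states $c,c'$, and is entered at $r$.
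\begin{itemize}
\item From $r$, the game moves to $c$ with probability $\frac2m$, and otherwise to $[\{\frac{m}{m-2}(\frac jm,\theta,-\theta)\mid |\theta|\le1\}]$.
\item From $c$, the environment moves to $r'$ or to $[\{(x,y,z)\mid T(x,y,z)=0,\ |x|\le1,\ |z|\le1\}]$.
\item From $r'$, the game moves to $c'$ with probability $\frac12$, and otherwise to $[\{2\theta'(0,m+1,-2)\mid|\theta'|\le1\}]$.
\item From $c'$, the environment moves to $n'$ or to $[I\times[0,1]\times\{0\}]$. If the call is strict, it may also move to an exit with payoff $(0,0,1)$.
\end{itemize}
Every node is a system state whose successors are its options. Every option is an environment state whose successors are the entries of its calls.

The initial state belongs to the environment and has two successors. One is an exit with payoff $(0,-\eta,1)$. The other is a random state that moves, with probability $\frac12$ each, to $n_0$ and to a terminal with payoff $-e(\frac1{30})$.

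Every cycle through non-terminal states contains a random state that, with probability at least $\frac12$, terminates or enters some $[B]$. So $\pgame$ terminates almost surely under all strategies. We write $(X,Y,Z)$ for the expected payoff and $W$ for the probability of ending in an exit. We call $\sigma$ \emph{good} if, for every $\tau$,
\begin{equation}\label{eq:good}
|X|\le Y+W\qquad\text{and}\qquad (Y\ge0\ \Longrightarrow\ Z\le0).
\end{equation}

Averaging at the two random states of a call relates vectors $v=(x,y,z)$ at $r$, $u$ at $c$, and $v'=(x',y',z')$ at $c'$ by
\begin{equation}\label{eq:avg}
v=\tfrac2m\,u+(\tfrac jm,\theta,-\theta),\qquad u=\tfrac12\,v'+\theta'(0,m+1,-2).
\end{equation}
For all $\theta$ and $\theta'$, these equations imply
\begin{equation}\label{eq:id}
x'=mx-j,\qquad m^2(y+z)=y'+z'+\tfrac{m-1}{2}z'+T(u)+2jx'+j^2.
\end{equation}
Indeed, writing $u=(u_x,u_y,u_z)$, we have $u_x=x'/2$ and
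\[
m^2(y+z)=2m(u_y+u_z)=\bigl(2u_y+(m+1)u_z\bigr)+(m-1)(2u_y+u_z).
\]
The first summand equals $y'+\frac{m+1}{2}z'$, and the second equals $T(u)+2jx'+j^2$.

\begin{lemma}\label{lem:complete}
If the program has a finite solution with rational values, then $\pgame$ has a good deterministic finite-memory strategy that also ensures $Y\le0$ for every $\tau$.
\end{lemma}

\begin{proof}
Let $R$ be such a solution. The system stores a vector, its \emph{promise}, which is initially $0$. Moves of the players leave it unchanged. At a random state, it is updated so that the old promise is the expectation of the new one. At a terminal that is not an exit, it will equal the payoff.

The first random state assigns $e(\frac1{30})$ to $n_0$ and $-e(\frac1{30})$ to the terminal. At a node $n$, the promise is $e(x)$ for some $(n,x)\in R$, and the system picks an option as in the definition of a solution. In a call $(m,j,n')$ of this option, let
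\[
x'=mx-j,\qquad v'=e(x'),\qquad \theta'=\frac{mx^2-x'^2}{2(m-1)},\qquad\theta=-\frac{4\theta'}{m}.
\]
Then $|\theta|,|\theta'|\le\frac16$, and (\ref{eq:avg}) yields $v=e(x)$. So we assign $u$ to $c$, $v'$ to $c'$, and the points with parameters $\theta$ and $\theta'$ to the two segments. By (\ref{eq:id}), we have $T(u)=0$. Also, $|u_x|\le\frac14$ and $|u_z|\le\frac13$. Hence, whenever some $[B]$ is entered, the promise is a rational point of $B$.

At a parallelogram, we split this point into rational points of its two segments. At a segment with promise $(1-t)b_0+tb_1$, the system picks $i=0$ if $t\le\frac12$ and $i=1$ otherwise. The promise becomes $b_i$ upon termination, and $t$ is replaced by $2t-i$ upon return. A rational $t$ has a finite orbit under this map. Altogether, only finitely many promises occur, so the strategy has finite memory.

Under every $\tau$, the promise is a bounded martingale, so the final promise has expectation $0$. Hence, $(X,Y,Z)=\Exp\Delta$, where $\Delta$ is the payoff minus the final promise. We have $\Delta=0$ unless the play ends in an exit. At an exit, $\Delta$ is $(0,-\eta,1)$ or $(-x',-x'^2,1)$, where $0<|x'|\le\frac12$ by strictness. In both cases, $\Delta_y<0$ and $|\Delta_x|\le\Delta_y+1$. Thus, $Y\le0$ and $|X|\le Y+W$. Finally, $Y=0$ implies $W=0$, and hence $Z=0$.
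\end{proof}

\subsection{From Good Strategies to Solutions}

Throughout this subsection, assume that $\pgame$ has a good strategy. It may use randomization and infinite memory. Lemma~\ref{lem:sep} yields $\alpha,\beta\ge0$, not both zero, such that this strategy ensures $\alpha Y+\beta Z\le0$. The exit at the initial state shows $\beta\le\eta\alpha$. So $\alpha>0$, and we fix $\iota=\beta/\alpha\in[0,\eta]$.

Call an environment strategy \emph{plain} if it never moves to an exit. A system strategy \emph{secures} $v=(x,y,z)$ from a state $s$ if the expected payoff from $s$ satisfies
\begin{description}
\item[(S1)] $|X-x|\le Y-y$ for every plain $\tau$,
\item[(S2)] $(Y-y)+\iota(Z-z)\le0$ for every $\tau$, and
\item[(S3)] $Y\ge y\Rightarrow Z\le z$ for every $\tau$.
\end{description}
For $\iota>0$, (S3) follows from (S2). Let $V(s)$ be the set of vectors that some strategy secures from $s$. The good strategy secures $0$ from the initial state. Considering those $\tau$ that do not take the initial exit, we obtain $e(\frac1{30})\in V(n_0)$.

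The slack allowed by these conditions is described by the cone
\[
D=\{(d_x,d_y,d_z)\mid |d_x|\le-d_y\le\iota d_z\text{ and } d_z\ge0\}.
\]
In particular, $|d_x|,|d_y|\le\eta d_z$ for all $d\in D$.

\begin{lemma}\label{lem:local}
The sets $V(s)$ have the following properties.
\begin{enumerate}
\item $V(s)+D\subseteq V(s)$.
\item Every vector in $V(s)$ is the sum of an expected payoff from $s$ and a vector in $D$. In particular, $V([B])\subseteq B+D$.
\item If $s$ is an environment state, then $V(s)\subseteq V(s')$ for every successor $s'$ that is not an exit. If $s$ has an exit with payoff $(0,0,1)$ as a successor, then $0\notin V(s)$.
\item If $s$ is a non-terminal system or random state, then every $v\in V(s)$ is a convex combination $\sum_ip_iv_i$ with $p_i>0$ and $v_i\in V(s_i)$ for successors $s_i$ of $s$. If $s$ is random, the $p_i$ are its transition probabilities.
\end{enumerate}
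\end{lemma}

\begin{proof}
1. Adding $d\in D$ to $v$ preserves (S1) and (S2). This suffices if $\iota>0$. If $\iota=0$, then $d=(0,0,d_z)$ with $d_z\ge0$, so (S3) is preserved as well.

2. For a plain $\tau$, (S1)--(S3) imply $v-(X,Y,Z)\in D$.

3. For the first claim, let the environment begin by moving to $s'$. For the second, moving to the exit violates (S3) for $v=0$.

4. Let $\sigma$ secure $v=(x,y,z)$ from $s$. Let $s_i$ be the successors reached with positive probability $p_i$, and let $\sigma_i$ be the continuation of $\sigma$ from $s_i$. No $s_i$ is an exit. The environment chooses its continuations $\tau_i$ independently of each other, and the expected payoff is $\sum_ip_i(X_i,Y_i,Z_i)$, where $(X_i,Y_i,Z_i)$ results from $(\sigma_i,\tau_i)$. We first find vectors $v_i=(x_i,y_i,z_i)$ secured by $\sigma_i$ such that $d=v-\sum_ip_iv_i$ lies in $D$.

If $\iota>0$, define $v_i$ by the three independent linear equations
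\[
y_i\pm x_i=\inf_{\tau_i\text{ plain}}(Y_i\pm X_i),\qquad y_i+\iota z_i=\sup_{\tau_i}\,(Y_i+\iota Z_i).
\]
Then $\sigma_i$ secures $v_i$. For each of the three equations, the environment can approach the extremum for all $i$ at once. So (S1) and (S2) for $\sigma$ give $d_y\pm d_x\le0$ and $d_y+\iota d_z\ge0$. Hence, $d\in D$.

If $\iota=0$, then (S1) and (S2) say that $(X,Y)=(x,y)$ for all plain $\tau$ and $Y\le y$ for all $\tau$. Vary one $\tau_i$ while keeping the others fixed and plain. This shows that $(X_i,Y_i)$ has the same value $(x_i,y_i)$ for all plain $\tau_i$, and that $Y_i\le y_i$ for all $\tau_i$. Let $z_i$ be the supremum of $Z_i$ over all $\tau_i$ with $Y_i=y_i$. Then $\sigma_i$ secures $v_i$, we have $d_x=d_y=0$, and (S3) for $\sigma$ gives $d_z\ge0$. Again, $d\in D$.

In both cases, we conclude by replacing every $v_i$ by $v_i+d$, using Item~1.
\end{proof}

Let $\psi(x)=x^2$ for $|x|\le1$ and $\psi(x)=2|x|-1$ otherwise. This function is convex and $2$-Lipschitz, and $\psi(x)\le x^2$ for all $x$. We measure the deviation from the parabola by the concave function
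\[
\Phi(x,y,z)=y+z-\psi(x).
\]

\begin{lemma}\label{lem:call}
Consider a call $(m,j,n')$ with states $r,c,r',c'$, and let $v=(x,y,z)\in V(r)$. Then there is a vector $v'=(x',y',z')\in V(c')$ with
\[
x'=mx-j,\qquad z'\ge0,\qquad |x'|\le\tfrac12+\eta z',\qquad m^2\,\Phi(v)\ge\Phi(v')+z'.
\]
\end{lemma}

\begin{proof}
Decompose $v$ at $r$ by Lemma~\ref{lem:local}.4. The vector obtained for the segment is a point of that segment plus a vector in $D$. By Lemma~\ref{lem:local}.1, we can shift the latter, suitably scaled, to the vector obtained for $c$. Since $V(c)\subseteq V(r')$, we can repeat this at $r'$. This yields $u\in V(c)$ and $v'\in V(c')$ satisfying (\ref{eq:avg}), and thus (\ref{eq:id}).

Next, apply Items~2 and~3 of Lemma~\ref{lem:local} to the two parallelograms. At $c'$, we get $v'\in(I\times[0,1]\times\{0\})+D$. So $z'\ge0$ and $|x'|\le\frac12+\eta z'$. At $c$, we get that $u$ is a zero of $T$ plus some $d\in D$. So
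\[
T(u)\ge\bigl((m-1)(1-2\eta)-4|j|\eta\bigr)d_z\ge0.
\]
Now, consider $F(t)=m^2\psi(\frac{t+j}{m})-\psi(t)-2jt-j^2$. We have $F\le0$ on $I$, and $F$ is Lipschitz with constant $2m+2+2|j|\le186$. Hence, $F(x')\le186\,\eta z'\le z'/2$. Using (\ref{eq:id}) and $m\ge4$, we conclude
\[
m^2\,\Phi(v)=\Phi(v')+\tfrac{m-1}{2}z'+T(u)-F(x')\ge\Phi(v')+z'.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sound}
If $\pgame$ has a good strategy, then the program has a solution.
\end{lemma}

\begin{proof}
We first show that $\Phi\ge0$ on $V(s)$ for all nodes and options $s$. Adding $d\in D$ to a vector increases $\Phi$ by at least $(1-3\eta)d_z\ge0$. So by Lemma~\ref{lem:local}.2, $\Phi$ is bounded from below on every $V(s)$. Let $M\ge0$ be minimal such that $\Phi\ge-M$ on $V(n)$ for all nodes $n$. Every option contains a call. So Lemma~\ref{lem:local}.3 and Lemma~\ref{lem:call} give $\Phi\ge-M/16$ on $V(o)$ for all options $o$. By Lemma~\ref{lem:local}.4 and concavity, the same bound holds for all nodes. Thus, $M=0$.

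We claim that
\[
R=\{(n,x)\mid x\in I\text{, and some } v\in V(n)\text{ has first coordinate $x$ and }\Phi(v)=0\}
\]
is a solution. It contains $(n_0,\frac1{30})$, as $e(\frac1{30})\in V(n_0)$.

Let $v$ witness $(n,x)\in R$. Write $v=\sum_ip_iv_i$ with $p_i>0$ and $v_i\in V(o_i)$ for options $o_i$ of $n$. Let $x_i$ be the first coordinate of $v_i$. Then
\[
0=\Phi(v)=\sum\nolimits_ip_i\Phi(v_i)+\Bigl(\sum\nolimits_ip_i\psi(x_i)-\psi(x)\Bigr).
\]
Both summands are nonnegative, so both vanish. Since $|x|<1$, the function $\psi$ meets its tangent at $x$ only in $x$. Hence, $x_i=x$ and $\Phi(v_i)=0$ for all $i$.

We show that the option $o_1$ is as required. Let $(m,j,n')$ be one of its calls, and apply Lemma~\ref{lem:call} to $v_1$. We obtain $v'=(x',y',z')\in V(c')\subseteq V(n')$ with $x'=mx-j$ and $0\ge\Phi(v')+z'$. Both terms are nonnegative, so $\Phi(v')=z'=0$. It follows that $x'\in I$ and $v'=e(x')$. In particular, $(n',x')\in R$. If the call is strict, then $v'\ne0$ by Lemma~\ref{lem:local}.3, i.e., $x'\neq0$.
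\end{proof}

\subsection{From Payoffs to Truth Values}

It remains to express (\ref{eq:good}) by the formula $\varphi$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\pgame$ be the game for the program from Lemma~\ref{lem:program}.

For nondecreasing rational triples $(a_2,a_3,a_4)$ and $(g_2,g_3,g_4)$ in $[0,1]$, we define a \emph{lottery}. It draws one of the words $1^\omega$, $(10)^\omega$, $10^\omega$, $0^\omega$ with probabilities $a_2$, $a_3-a_2$, $a_4-a_3$, $1-a_4$. Independently, it draws a second word in the same way using the $g_k$. It then follows a lasso whose labels spell the first word for $a$ and the second for $g$. If the lottery is entered after a nonempty prefix of states labeled by $\emptyset$, then $A_k$ and $G_k$ have conditional probabilities $a_k$ and $g_k$ for $k\in\{2,3,4\}$.

Replace every terminal of $\pgame$ with payoff $(x,y,z)$ by the lottery for
\[
\bigl(\tfrac14+\kappa y,\ \tfrac12,\ \tfrac34\bigr)\qquad\text{and}\qquad
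\bigl(\tfrac14-\kappa z,\ \tfrac12+\kappa(y+w+x),\ \tfrac34+\kappa(y+w-x)\bigr).
\]
Here, $w=1$ for exits and $w=0$ otherwise. The rational $\kappa>0$ is the same for all terminals, and so small that all terms containing it have absolute value at most $\frac18$.

Let $\varepsilon=\min\{\lambda,\mu,1-\lambda,1-\mu\}$. The initial state of $\game$ is random and enters the modified game $\pgame$ with probability $\varepsilon$. Otherwise, it moves to a state where the environment picks $b\in\{\frac14,\frac12,\frac34\}$. This choice leads to the lottery for the constant triples with entries $\frac{\lambda-\varepsilon b}{1-\varepsilon}$ and $\frac{\mu-\varepsilon b}{1-\varepsilon}$, which lie in $[0,1]$. All states outside the lassos are labeled by $\emptyset$.

System strategies in $\game$ correspond to those in $\pgame$. An environment strategy in $\game$ consists of one in $\pgame$ and, independently, a distribution of $b$. Let $\bar b\in[\frac14,\frac34]$ be the mean of this distribution. We have $\Pr(A_1)=0$, so (\ref{eq:bit}) always holds for $k=1$. Furthermore,
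\begin{align*}
\Pr(A_2)-\lambda&=\varepsilon(\tfrac14-\bar b+\kappa Y), & \Pr(G_2)-\mu&=\varepsilon(\tfrac14-\bar b-\kappa Z),\\
\Pr(A_3)-\lambda&=\varepsilon(\tfrac12-\bar b), & \Pr(G_3)-\mu&=\varepsilon(\tfrac12-\bar b+\kappa(Y+W+X)),\\
\Pr(A_4)-\lambda&=\varepsilon(\tfrac34-\bar b), & \Pr(G_4)-\mu&=\varepsilon(\tfrac34-\bar b+\kappa(Y+W-X)).
\end{align*}

Assume that the machine accepts, and take the strategy given by Lemmas~\ref{lem:program} and~\ref{lem:complete}. As $|X|\le Y+W$, (\ref{eq:bit}) holds for $k=3$ and $k=4$. As $Y\le0$, the premise for $k=2$ forces $\bar b=\frac14$ and $Y=0$. Then $Z\le0$, which gives the conclusion. So this strategy achieves $1111$.

Conversely, assume that $\sigma$ achieves $0111$, and take any environment strategy in $\pgame$. For $\bar b=\frac14$, the case $k=2$ of (\ref{eq:bit}) says that $Y\ge0$ implies $Z\le0$. For $\bar b=\frac12$, the case $k=3$ gives $Y+W+X\ge0$. For $\bar b=\frac34$, the case $k=4$ gives $Y+W-X\ge0$. So $\sigma$ is good. By Lemmas~\ref{lem:sound} and~\ref{lem:program}, the machine does not reject.
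\end{proof}

\begin{corollary}\label{cor:main}
Let $t\in\{0111,1111\}$.
\begin{enumerate}
\item Robust synthesis with target $t$ is undecidable for every class of system strategies that contains all deterministic finite-memory strategies.
\item Among the games in which a deterministic finite-memory strategy achieves $t$, the least memory size of such a strategy is not bounded by any computable function of the game.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and (F3). By (F2), one can decide whether a given deterministic finite-memory strategy achieves $t$. So a computable bound on the memory would contradict the first claim.
\end{proof}

The result depends on both the environment and the position of the implication. Without environment states, robust synthesis for $\varphi$ takes polynomial time by (F2). For the formula $\prob{\ge.9}{\boxdot a\rightarrow\boxdot g}$, the second example of~\cite{Zim}, every target is a lower bound on the probability of a single $\omega$-regular event. Synthesis is then decidable by solving a stochastic parity game~\cite{CJH}.

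\section{Related Work}

Br\'azdil et al.~\cite{BBFK} proved that PCTL synthesis is undecidable even for Markov decision processes, using nested probabilistic operators.

The work closest to ours is that of Chen et al.~\cite{CFKSW} on stochastic games with positive Boolean combinations of expectation objectives. They prove undecidability for deterministic strategies and leave the case of randomized strategies open. Brenguier and Forejt~\cite{BF} give decidability results for a class of games with two objectives. Two of our tools come from this line of work: the description of achievable vectors by intersections, convex hulls, and weighted sums (Lemma~\ref{lem:local}), and strategies that store a promised vector (Lemma~\ref{lem:complete}).

Chen et al.\ also reduce disjunctions of objectives to weighted sums. Theorem~\ref{thm:classical} adapts this argument to a disjunction with one strict inequality. Its boundary case is a lexicographic game of the kind solved by Chatterjee et al.~\cite{CKWW}.

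The idea of storing data in extreme points of a convex set, where averaging cannot blur it, is taken from the undecidability proof for PCTL satisfiability by Chodil and Ku\v{c}era~\cite{CK}. Storing counters in exponents of primes goes back to Minsky~\cite{Min}. What our reduction adds is a way to work with only the three implications (\ref{eq:bit}) for $k\in\{2,3,4\}$. The call gadget implements expanding maps on the parabola under these constraints. The counters are kept in denominators, so that expanding maps suffice. The implication for $k=2$ provides the tests $x\neq0$ needed to read them.

\section{Conclusion}

Robustness is free for model-checking finite Markov chains~\cite{Zim}, but not for synthesis in stochastic games. For one implication between two probabilistic invariants, it turns a problem in NP into an undecidable one.

Among the four nontrivial targets, $0001$ is decidable, while $0111$ and $1111$ are not. We do not know the status of the target $0011$, for which only two of the implications (\ref{eq:bit}) remain. Also, our reduction needs the thresholds to be met exactly, so it says nothing about synthesis up to a tolerance.

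\end{document}
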